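\documentclass[11pt]{article}
\usepackage{parskip,fullpage,amsmath,amssymb,amsthm,tabularx}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{conjecture}[lemma]{Conjecture}
\newtheorem{theorem}{Theorem}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\PC}{\mathsf{PC}}
\newcommand{\kPC}{\mathsf{kPC}}
\newcommand{\clkPC}{\mathsf{clkPC}}
\newcommand{\clHPC}{\mathsf{clHPC}}

\title{Logspace Reducibility From Planted Clique by Folding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mardia \cite{Mar21} proved that Sparse PCA, submatrix detection, and testing
almost $k$-wise independence are hard for randomized logspace if suitable
variants of planted clique are. A logspace reduction cannot remember its coins,
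so it has to find them in its input. Mardia does this by locating a region that
the clique avoids, with a different construction for each of four variants.
\begin{quote}
\textit{Does the reduction have to avoid the clique at all?}
\end{quote}
It does not, and this gives a short proof of all five theorems of \cite{Mar21}
for their entire parameter ranges. The proof has two steps.
\begin{enumerate}
\item Split the vertices into two halves and XOR the two induced subgraphs. A
clique of size $o(\sqrt n)$ is unlikely to occupy the same position in both
halves, and when it does not, the result is exactly uniform. This one
observation handles all four variants.
\item The edges between the halves are still unused. They form a random matrix
with a planted rectangle, from which we build each target problem directly.
No random permutations are needed, and we do not rely on the correctness of any
earlier reduction.
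\end{enumerate}
The proof also shows that the full hardness result for submatrix detection
follows from the ordinary logspace planted clique conjecture, with no leakage.
\end{abstract}

\section{Introduction}

Many statistical tasks appear to need a stronger signal for efficient
algorithms than for unrestricted ones. Reductions from planted clique are a
standard way to explain this. Three early examples concern testing almost
$k$-wise independence \cite{AAK07}, Sparse PCA \cite{BR13}, and submatrix
detection \cite{MW15}. In all three, efficient means polynomial time.

Mardia \cite{Mar21} showed that these connections survive when efficient means
logarithmic space. The hypothesis is then only a space lower bound, so a future
proof of such a bound would carry over to the three problems. The price is that
the argument passes through increasingly structured versions of planted clique,
each revealing something about where the clique is. That paper asks whether
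more can be done with less of this leakage.
\begin{quote}
\textit{We give one argument for all of these versions. For submatrix detection
it makes no use of leakage.}
\end{quote}

\section{Our Results and Techniques}

We write $\PC$ for planted clique, $\kPC$ for its $k$-partite version, and
$\clkPC$ and $\clHPC$ for the $k$-partite and hypergraph versions with clique
leakage (Definition~\ref{def:models}).

\noindent\fbox{\parbox{0.98\textwidth}{Randomized logspace hardness passes from
these planted clique problems to Sparse PCA, submatrix detection, and testing
almost $k$-wise independence, as listed in Table~\ref{tab}. Each implication
comes from a deterministic logspace reduction.}}

\begin{table}[h]
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{|X|X|l|}
\hline
\textbf{Assumed hard} & \textbf{Shown hard} & \textbf{Contains, from \cite{Mar21}}\\ \hline
$\PC$ & Sparse PCA, moderate dimension (Theorem~\ref{thm:spca}(a)) & Theorem 1\\ \hline
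$\clHPC$ & Sparse PCA, any polynomial dimension (Theorem~\ref{thm:spca}(b)) & Theorem 2\\ \hline
Any one of $\PC$, $\kPC$, $\clkPC$ & Submatrix detection, full range (Theorem~\ref{thm:submat}) & Theorems 3 and 4\\ \hline
$\clHPC$ & Testing almost $k$-wise independence (Theorem~\ref{thm:indep}) & Theorem 5\\ \hline
\end{tabularx}
\caption{The implications proved in this paper.}\label{tab}
\end{table}

\subsection{The obstacle: a reduction has to reread its coins}

The output of a logspace reduction is too long to store. Each bit is recomputed
whenever the solver requests it, and the answers must be consistent. But a
randomized logspace machine sees each coin only once. Following \cite{Mar21},
we take the coins from the input, which can be reread freely.

The method of \cite{Mar21} is to find edges that lie outside the clique. With
$n$ vertices and a hidden $k$-clique, only $o(n/k)$ vertices can safely be set
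aside, and they carry $o(n^2/k)$ edges. Submatrix detection needs about $n^2$
coins. The self-reducibility of $\kPC$ and the leaked vertex of $\clkPC$ are
brought in to close this gap.

\subsection{Folding the input}

The XOR of two independent bits is fair as soon as one of them is, and we do
not have to know which one. So cut the adjacency matrix into four equal blocks:
\[
A=\begin{pmatrix}A_1&B\\ B^{\top}&A_2\end{pmatrix},
\qquad \text{instance}=B,\qquad \text{coins}=A_1\oplus A_2 .
\]
\begin{quote}
(Lemma~\ref{lem:fold}, Informal) Except with probability $O(k^2/n)$, the
$\Theta(n^2)$ bits above the diagonal of $A_1\oplus A_2$ are uniform and
independent of both $B$ and the clique. The same operation on an $s$-uniform
hypergraph gives $\Theta(n^s)$ bits.
\end{quote}
The error vanishes throughout the regime $k=o(\sqrt n)$ in which the problem is
conjectured to be hard.

\subsection{What the proof no longer needs}

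\begin{enumerate}
\item \textbf{Separate harvesting schemes.} Folding replaces Lemmas 5.2, 5.6,
5.11 and 5.17 of \cite{Mar21}. The graph case is just the hypergraph case with
$s=2$.
\item \textbf{Permutations and reductions between variants.} A solver for any
of our targets must succeed wherever the signal sits, so we never shuffle it.
This removes the logspace permutation sampler and the reduction from the
$k$-partite problems to $\PC$ (Lemmas 8.1 and 8.2 there).
\item \textbf{Imported analyses.} The proof in \cite{Mar21} relies on the
correctness proofs of \cite{BR13,MW15,AAK07}. Our three maps are stripped-down
versions of those reductions, and we verify each in full. Given the clique, the
entries of $B$ are independent, which keeps these checks short. Gaussians are
produced by rejection sampling, so no integrals have to be computed in logspace.
\end{enumerate}
Beyond elementary estimates, we quote only Bernstein's inequality and a
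classical comparison of sampling with and without replacement.

\subsection{Future outlook}

Like \cite{Mar21}, we use the hypergraph conjecture for Sparse PCA in arbitrary
polynomial dimension and for independence testing. There our maps consume more
coins than the graph has edges, and folding cannot create entropy. We do not
know whether $\PC$ alone suffices for these two results.

\section{Related Work}

\textbf{Planted clique and small space:} The model, the conjectures, and the
theorems we reprove are from \cite{Mar21}, which contains the only earlier proof
we know of. So is the idea of reading a graph off the hyperedges through the
leaked vertices. Secret leakage was introduced by Brennan and Bresler
\cite{BB20}. Hirahara and Shimizu \cite{HS24} prove many planted clique
conjectures equivalent in the polynomial time setting. Garg, Hastings, Pabbaraju
and Sharan \cite{GHPS26} prove unconditional memory lower bounds for planted
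problems in the multi-pass streaming model, where access to the input is more
limited than here.

\textbf{Randomness from the input:} Using a typical input as its own source of
coins is due to Goldreich and Wigderson \cite{GW02}, and \cite{Mar21} applied
this to the rereading problem. Parity is the classical extractor for sources in
which some unknown bits are fixed \cite{CGH85}. What we add is the observation
that pairing the two halves of the graph suffices below the $\sqrt n$ threshold
and leaves the instance intact.

\textbf{The three reductions:} Using randomly signed columns of an off-diagonal
block as samples, and analyzing them through \cite{DF80}, is due to Berthet and
Rigollet \cite{BR13}. The two densities that turn a bit into a Gaussian, and the
averaging that follows, are due to Ma and Wu \cite{MW15}. Sampling such
densities by rejection is the rejection kernel of Brennan, Bresler and Huleihel
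\cite{BBH18}. Sampling rows of a padded adjacency matrix is due to Alon et
al.\ \cite{AAK07}.

\section{Technical Preliminaries}

We write $\log$ for $\log_2$ and $[n]$ for $\{1,\dots,n\}$. Distance between
distributions is total variation distance. ``With high probability'' means with
probability $1-o(1)$, and inequalities between parameters are asserted for all
sufficiently large instances.

\begin{definition}[Solving a testing problem in randomized logspace]
A randomized logspace algorithm runs in polynomial time and logarithmic work
space. It may reread its input, but it reads each random bit once. A testing
problem is a sequence of pairs $(\mathsf H_0,\mathsf H_1)$ of sets of input
distributions. An algorithm $\mathcal S$ solves it if
\[
\inf_{P\in\mathsf H_0}\Prob_{x\sim P}(\mathcal S(x)=0)
+\inf_{P\in\mathsf H_1}\Prob_{x\sim P}(\mathcal S(x)=1)=1+\Omega(1).
\]
We call the problem \emph{hard} if no randomized logspace algorithm solves it.
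\end{definition}

Every input includes its parameters. As in the reductions of \cite{Mar21}, we
take the parameters of each target problem to be computable in logarithmically
many bits from the quantities that index it. These are $(N,k)$ in
Theorem~\ref{thm:spca}, $\ell$ in Theorem~\ref{thm:submat}, and $(n,k)$ in
Theorem~\ref{thm:indep}.

\begin{definition}[The four planted clique problems]\label{def:models}
The input has one bit $A(e)$ for each $s$-element set $e\subseteq[n]$. Under the
null hypothesis these bits are independent and fair. Under the alternative, a
$k$-element set $K$ is also drawn, and $A(e)$ is reset to $1$ for all
$e\subseteq K$. The problems differ as follows.
\begin{itemize}
\item $\PC$: $s=2$ and $K$ is uniform.
\item $\clHPC$: $s\ge3$ is a constant, and $K$ is uniform among the sets that
contain the first $s-2$ vertices.
\item $\kPC$: $s=2$ and $n=\ell k$. The vertices form $k$ consecutive parts of
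size $\ell$, and $K$ takes an independent uniform vertex from each part.
\item $\clkPC$: as in $\kPC$, except that the first part contributes vertex $1$.
\end{itemize}
\end{definition}

\begin{conjecture}[Logspace planted clique conjectures \cite{Mar21}]\label{conj}
The conjecture for each problem above says the following (for $\clHPC$, for
every constant $s\ge3$). Along non-decreasing parameter sequences with
$n\to\infty$ and $k=O(n^{1/2-\varepsilon})$ for some constant $\varepsilon>0$,
the two success probabilities of any randomized logspace algorithm sum to
$1+o(1)$.
\end{conjecture}

For the $k$-partite problems, \cite{Mar21} writes the condition on $k$ as
$k=O(\ell^{1-\delta})$ for some $\delta>0$. This is equivalent, since $n=\ell k$.

\section{Harvesting Randomness by Folding}

Take any of the four problems, with $2h+s-2$ vertices and clique size
$2\kappa+s-2$. Let $Z$ consist of the first $s-2$ vertices, so that $Z$ is empty
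for graphs. Name the remaining vertices $1,\dots,h,1',\dots,h'$, in this order.
Define
\[
B_{uv}=A(Z\cup\{u,v'\})\quad(u,v\in[h]),
\qquad
R_e=A(e)\oplus A(e')\quad(e\subseteq[h],\ |e|=s),
\]
where $e'=\{u':u\in e\}$. We view $R$ as a string of $\binom hs$ bits in
lexicographic order. Put $U=\{u\in[h]:u\in K\}$ and $V=\{v\in[h]:v'\in K\}$,
with $K=\emptyset$ under the null. Given $K$, the matrix $B$ is $1$ on
$U\times V$ and has independent fair entries elsewhere.

\begin{lemma}[Folding]\label{lem:fold}
Under either hypothesis, $R$ can be coupled with a uniform string $R^*$,
independent of $(K,B)$, so that $\Prob(R\ne R^*)\le\kappa^2/h$.
\end{lemma}
\begin{proof}
Fix $K$ with $U\cap V=\emptyset$. For each $e$, at least one of $e,e'$ is not
contained in $K$. Its bit is a fair coin that appears neither in $B$ nor in any
other bit of $R$. So $R$ is uniform and independent of $B$, and we take $R^*=R$.
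For all other $K$, draw $R^*$ afresh. In each planted model $\E|U|=\kappa$ and
$\Prob(u\in V\mid u\in U)\le\kappa/h$, so $\E|U\cap V|\le\kappa^2/h$.
\end{proof}

\begin{lemma}[Transferring hardness]\label{lem:transfer}
Assume the conjecture for one of the four problems, and let $h\to\infty$ and
$\kappa=O(h^{1/2-\varepsilon})$. Let $F$ be a map that is computable
deterministically in space $O(\log h)$ given $h$ and $\kappa$. Suppose that for
$i=0,1$, under hypothesis $i$ of the clique problem, $F(B,R^*)$ is within $o(1)$
of a mixture of distributions in $\mathsf H_i$. Then
$(\mathsf H_0,\mathsf H_1)$ is hard.
\end{lemma}
\begin{proof}
Given a solver, run it on $F(B,R)$, recomputing from $A$ each bit that it
requests. This takes logarithmic space and polynomial time, and the only coins
tossed are the solver's own, each read once. The solver's guarantee extends to
mixtures by averaging, and by Lemma~\ref{lem:fold} replacing $R^*$ by $R$ costs
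$o(1)$. So the success probabilities on $A$ sum to $1+\Omega(1)$. This
contradicts the conjecture along a subsequence with non-decreasing parameters.
\end{proof}

From now on we may therefore work with $B$ and $\binom hs$ independent,
rereadable coins. We will also use that in the planted $\PC$ and $\clHPC$ models,
$|U|=2\kappa-|V|$ is hypergeometric with mean $\kappa$ and variance at most
$\kappa$. If $\kappa\to\infty$, Chebyshev's inequality gives
\begin{equation}\label{eq:balanced}
|U|,|V|\ge\kappa/2\quad\text{with high probability.}
\end{equation}

\section{Logspace Reductions from the Folded Input}

\subsection{Sparse Principal Component Analysis}

\begin{definition}[$\mathsf{SPCA}(\bar d,\bar n,\bar k,\bar\theta)$ \cite{BR13}]
The input consists of independent samples $X_1,\dots,X_{\bar n}$ from a centered
law on $\mathbb R^{\bar d}$. Let
$\widehat{\mathsf V}(w)=\frac1{\bar n}\sum_j\langle w,X_j\rangle^2$. The law is
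in the null class $\mathcal D_0$ if, for all unit vectors $w$ and all
$0<\nu\le1/2$,\footnote{In \cite{BR13} this condition is printed for all
$\nu>0$. Values near $1$ have to be excluded, since the condition would then
fail for the uniform law on $\{\pm1\}^{\bar d}$. That law is the null
distribution used in \cite{BR13}, in \cite{Mar21}, and here.}
\begin{equation}\label{eq:D0}
\Prob\Big(|\widehat{\mathsf V}(w)-1|>
4\sqrt{\tfrac{\ln(1/\nu)}{\bar n}}+4\tfrac{\ln(1/\nu)}{\bar n}\Big)\le\nu .
\end{equation}
It is in the alternative class $\mathcal D_1^{\bar k}(\bar\theta)$ if some
$\bar k$-sparse unit vector $w$ satisfies, for all $0<\nu<1$,
\begin{equation}\label{eq:D1}
\Prob\Big(\widehat{\mathsf V}(w)<1+\bar\theta
-2\sqrt{\tfrac{2\bar\theta\bar k\ln(2/\nu)}{\bar n}}
-4\tfrac{\ln(2/\nu)}{\bar n}\Big)\le\nu .
\end{equation}
\end{definition}

\begin{theorem}[Hardness of Sparse PCA]\label{thm:spca}
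Fix $\delta\in(0,\frac16)$ and $\mu\in[\frac13,\frac12-\delta)$. Let
$N\to\infty$ be even, $k=\Theta(N^{1/2-\delta})$, $N/2<\bar d\le\poly(N)$, and
\[
\bar n=\big\lceil(4N/k)^{1/(1-\mu)}\big\rceil=o(N),\qquad
\bar k=\Big\lceil\frac{\bar nk}{4N}\Big\rceil,\qquad
\bar\theta=\frac{(\bar k-1)k}{N}.
\]
Then $\mathsf{SPCA}(\bar d,\bar n,\bar k,\bar\theta)$ is hard if either
\textup{(a)} the $\PC$ conjecture holds and $\bar d\bar n=o(N^2)$, or
\textup{(b)} the $\clHPC$ conjecture holds.
\end{theorem}

Our $N$ is the quantity $n-m$ of \cite{Mar21}, where $m=o(n/k)$. Theorem~1 there
assumes $(\bar d-N/2)\bar n=o(nm)$, which implies the condition in (a).

\begin{proof}
Take $h=N/2$ and $\kappa=k$. We have $\binom hs\ge\bar d\bar n$ coins, with
$s=2$ in case (a) and a large constant $s$ in case (b). For $j\le\bar n$, extend
column $j$ of $B$ to length $\bar d$ with coins, change its zeros to $-1$, and
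multiply it by a random sign. Output these vectors as $X_1,\dots,X_{\bar n}$.
This map needs only counters. We check the two hypotheses for
Lemma~\ref{lem:transfer}.

\textbf{Null case.} The samples are independent and uniform on
$\{\pm1\}^{\bar d}$. This law is in $\mathcal D_0$ by Lemma~\ref{lem:signs}.

\textbf{Planted case.} Fix $U$ for which \eqref{eq:balanced} holds. Then
$|U|\ge k/2\ge\bar k$, and $V$ is a uniform subset of $[h]$ of a fixed density
$\rho\ge\rho_0:=k/N$. By Lemma~\ref{lem:urn}, at a cost of $4\bar n/h=o(1)$ we
may treat the events $j\in V$, for $j\le\bar n$, as independent with probability
$\rho$. The samples are then independent, with a common law that is centered
because of the signs. It remains to verify \eqref{eq:D1} for this law.

Let $w$ equal $1/\sqrt{\bar k}$ on $\bar k$ coordinates of $U$ and $0$
elsewhere, and put $Y=\langle w,X_1\rangle^2$. With probability $\rho$, $Y$
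takes its largest possible value $\bar k$. Otherwise it is the square of a
normalized sum of random signs, with mean $1$ and second moment at most $3$.
Lowering $\rho$ makes $Y$ stochastically smaller, so we may assume
$\rho=\rho_0$. Since $\mu\ge\frac13$, we have
$\bar k\ge\bar n\rho_0/4\ge(4/\rho_0)^{1/2}\ge2$. Hence
\[
\E Y=1+\bar\theta,\qquad
\E Y^2\le\rho_0\bar k^2+3\le2\rho_0\bar k^2\le4\bar\theta\bar k .
\]
For $a\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ on $x\ge0$ gives
$\E e^{-a(Y-\E Y)}\le e^{a^2\E Y^2/2}$. The Chernoff bound now yields, for
$\tau>0$,
\[
\Prob\big(\widehat{\mathsf V}(w)<1+\bar\theta-\tau\big)
\le\exp\big(-\bar n\tau^2/(8\bar\theta\bar k)\big).
\]
Taking $\tau^2=8\bar\theta\bar k\ln(2/\nu)/\bar n$ proves \eqref{eq:D1}.
\end{proof}

\subsection{Planted Submatrix Detection}

\begin{definition}[$\mathsf{Submat}(\bar p,\bar k,\bar\lambda,\bar t)$ \cite{MW15}]
The input is a $\bar p\times\bar p$ matrix of independent
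$\mathcal N(\theta_{ij},1)$ variables, each rounded down to a multiple of
$2^{-\bar t}$. The null hypothesis is $\theta=0$. The alternative allows every
$\theta$ that is at least $\bar\lambda$ on some product set
$\bar U\times\bar V$ with $|\bar U|,|\bar V|\ge\bar k$, and zero outside it.
\end{definition}

\begin{theorem}[Hardness of submatrix detection]\label{thm:submat}
Fix $\delta>0$. Let $\ell,\bar k\to\infty$ with $\bar k=O(\ell^{1-\delta})$, and
put $N=20\bar k\ell$. Let $\bar p\ge40\bar k$ divide $N/2$, and let
\[
\bar t=\lceil4\log\bar p\rceil,\qquad
0<\bar\lambda\le\frac{\bar p}{N\sqrt{6\log N}} .
\]
If any one of the $\PC$, $\kPC$ and $\clkPC$ conjectures holds, then
$\mathsf{Submat}(\bar p,\bar k,\bar\lambda,\bar t)$ is hard.
\end{theorem}

This is the full range of \cite[Theorem 4]{Mar21}, whose $k_s$ is $20\bar k$.

\begin{proof}
Let $L=\lceil\log N\rceil$, $\kappa=20\bar kL^2$ and $h=\ell\kappa=NL^2$. Then
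$\kappa=O(h^{1/2-\delta/8})$, the reduction can recover $\ell=h/\kappa$, and it
has $\Theta(N^2L^4)$ coins. We first describe the map using uniform real
numbers, and then truncate them.

\textbf{From bits to Gaussians.} Let $T=2\lceil\sqrt L\rceil$, $\gamma=1/(2T)$
and $g(x)=e^{-x^2/2}$. For $|x|\le T$ we have $g(x-\gamma)\le e^{1/2}g(x)<2g(x)$.
So within the box $[-T,T]\times[0,2]$, the region under $2g$ splits into
\[
E_1=\{(x,y):y<g(x-\gamma)\},\qquad E_0=\{(x,y):g(x-\gamma)\le y<2g(x)\}.
\]
The Gaussian tails outside $[-T,T]$ have mass $O(e^{-2L})=o(N^{-2})$, so both
pieces have area $\sqrt{2\pi}+o(N^{-2})$. Consequently, the abscissa of a uniform
point of $E_b$ is within $o(N^{-2})$ of $\mathcal N(\gamma,1)$ when $b=1$, and
within $o(N^{-2})$ of $\mathcal N(0,1)$ when $b$ is a fair bit.

For each $u,v\le N/2$, draw $L^2$ uniform points of the box. Let $Y_{uv}$ be the
abscissa of the first one that lies in $E_{B_{uv}}$, or $0$ if none does. The
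latter has probability at most $(1-\frac1{2T})^{L^2}=o(N^{-2})$.

Cut $[N/2]$ into consecutive intervals $I_1,\dots,I_{\bar p}$ of length
$r=N/(2\bar p)\le\ell$, and output the rounded values of
\[
X_{ij}=\frac1r\sum_{u\in I_i,\ v\in I_j}Y_{uv}.
\]
Given $K$, the $Y_{uv}$ are independent. So $X$ is within $o(1)$ of a matrix of
independent unit variance Gaussians with means
\[
\theta_{ij}=\frac\gamma r\,|U\cap I_i|\,|V\cap I_j|,
\qquad\text{where}\qquad\frac\gamma r=\frac{\bar p}{NT}\ge\bar\lambda .
\]

\textbf{The planted submatrix is large enough.} Under the null, $\theta=0$.
Under the alternative, it suffices that $U$ and $V$ each meet at least $\bar k$
intervals with high probability. For $\kPC$ and $\clkPC$ this is certain: each
of $U,V$ has $10\bar k$ elements in $[N/2]$, and at most two in any interval.
For $\PC$, draw the $2\kappa$ clique vertices one at a time. While $U$ meets
fewer than $\bar k\le\bar p/2$ intervals, the next draw makes it meet a new one
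with probability at least $N/(8h)$. The failure probability is therefore at most
the probability that a binomial variable of mean $2\kappa N/(8h)=5\bar k$ is
below $\bar k$, which is $o(1)$. The same holds for $V$.

\textbf{Finite precision.} Each point of the box is given by two uniform numbers
in $[0,1]$. The machine reads only the first $8L$ bits of each, which uses
$O(N^2L^3)$ coins in all. It then knows each point to within $\eta=2^{-7L}$, and
by Lemma~\ref{lem:exp} it can evaluate the two boundary curves there to within
$O(\eta)$. With counters and one running sum, it computes any output entry in
space $O(L)$.

A point is misclassified only if its ordinate is within $O(\eta)$ of a curve.
The probability that this happens anywhere is $O(N^2L^2\eta)=o(1)$. Otherwise
every $X_{ij}$ is computed to within $r\eta$. It is then rounded correctly
unless it lies within $r\eta$ of a multiple of $2^{-\bar t}$. For a unit
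variance Gaussian this has probability $O(r\eta2^{\bar t})$, because its density
$\varphi$ is unimodal and so
$\sum_{m\in\mathbb Z}\varphi(x+m2^{-\bar t})\le2^{\bar t}+1$ for all $x$.
Summing over entries gives $O(\bar p^6r\eta)=O(N^6\eta)=o(1)$. Thus the machine
agrees with the real-valued map with high probability, and
Lemma~\ref{lem:transfer} applies.
\end{proof}

\subsection{Testing Almost $k$-wise Independence}

\begin{definition}[$\mathsf{Indep}(\bar n,\bar k,\bar\epsilon,\bar\epsilon',\bar s)$ \cite{AAK07}]
A law on $\{0,1\}^{\bar n}$ is $(\epsilon,\bar k)$-wise independent if every
pattern on every $\bar k$ coordinates has probability within $\epsilon$ of
$2^{-\bar k}$. The input consists of $\bar s$ independent samples from a law
$D$. The null hypothesis is that $D$ is $(\bar\epsilon,\bar k)$-wise
independent. The alternative is that $D$ is not
$(\bar\epsilon',\bar k)$-wise independent.
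\end{definition}

\begin{theorem}[Hardness of testing almost $k$-wise independence]\label{thm:indep}
Fix $0<\alpha\le1$ and $\delta>0$. Let $n\to\infty$ be a power of two, and let
$k=\omega(\log^2n)$ and $k=O(n^{1/2-\delta})$. Suppose $\bar k=1+\log n$,
$\bar n=2^{\bar k/\alpha}$, $\bar s\le\poly(\bar n)$, and
\[
\bar\epsilon=\frac{2\alpha\log^2\bar n}{\bar n^\alpha}=\frac{\bar k^2}{\alpha n},
\qquad
\bar\epsilon'=\frac{k-2}{\bar n^\alpha}=\frac{k-2}{2n}.
\]
If the $\clHPC$ conjecture holds, then
$\mathsf{Indep}(\bar n,\bar k,\bar\epsilon,\bar\epsilon',\bar s)$ is hard.
\end{theorem}
\begin{proof}
Take $h=n$, $\kappa=k$, and a constant $s\ge3$ with
$\binom ns\ge n\bar n+\bar s\log n$. Extend $B$ with coins to an
$n\times\bar n$ matrix $M$. Output $\bar s$ rows of $M$, each selected by
$\log n$ further coins. This map needs only counters. Given $M$, the outputs are
independent samples from the law $D$ of a uniform row. By
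Lemma~\ref{lem:transfer}, it suffices that $D$ satisfies the correct hypothesis
with high probability. Note that $2^{-\bar k}=1/(2n)$.

\textbf{Null case.} Let $\tau=\lceil\bar k^2/\alpha\rceil$. There are at most
$(2\bar n)^{\bar k}\le4^\tau$ ways to choose $\bar k$ columns and a pattern on
them. Since $M$ is uniform, the probability that some choice is matched by
$\tau$ rows is at most
\[
4^\tau\binom n\tau(2n)^{-\tau}\le\frac{2^\tau}{\tau!}=o(1).
\]
Otherwise every pattern probability lies in $[0,\bar\epsilon]$, as does
$2^{-\bar k}$.

\textbf{Planted case.} By \eqref{eq:balanced}, with high probability
$|U|,|V|\ge k/2\ge\bar k$. The all-ones pattern on $\bar k$ columns of $V$ then
has probability at least $k/(2n)>2^{-\bar k}+\bar\epsilon'$.
\end{proof}

\section{Auxiliary Lemmas}

All three facts below are standard.

\begin{lemma}[{Sampling with and without replacement \cite[Theorem 4]{DF80}}]\label{lem:urn}
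An urn holds $h$ balls, each labelled $0$ or $1$. The sequences of labels in
$m\le h$ draws with and without replacement are at distance at most $4m/h$.
\end{lemma}

\begin{lemma}[Random signs are a null instance]\label{lem:signs}
The uniform law on $\{\pm1\}^{\bar d}$ satisfies \eqref{eq:D0}.
\end{lemma}
\begin{proof}
Bernstein's inequality \cite[Theorem 2.10]{BLM13} says the following. If
$\E|Y|^q\le\frac{q!}2vc^{q-2}$ for all integers $q\ge2$, then the average of
$\bar n$ independent copies of $Y$ differs from $\E Y$ by more than
$\sqrt{2vx/\bar n}+cx/\bar n$ with probability at most $2e^{-x}$. Let
$Y=\langle w,X_1\rangle^2$, so $\E Y=1$. Expanding and comparing each monomial
with its Gaussian counterpart gives $\E Y^q\le(2q-1)!!\le2^{q-1}q!$. Take $v=4$,
$c=2$ and $x=2\ln(1/\nu)$, and note that $2\nu^2\le\nu$.
\end{proof}

\begin{lemma}[Exponentials in small space]\label{lem:exp}
Given a rational $z\in[0,2^q]$ of bit length $O(q)$, one can compute $e^{-z}$ to
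within $O(2^{-q})$ in space $O(q)$.
\end{lemma}
\begin{proof}
For $Q=2^q$ we have $0\le e^{-z}-(1-z/Q)^Q\le z^2e^{-z}/Q\le1/Q$. Compute the
power by $q$ squarings, keeping $2q$ fractional bits. Each squaring at most
doubles the error and adds $2^{-2q}$ to it.
\end{proof}

\begin{thebibliography}{GHPS26}

\bibitem[AAK+07]{AAK07}
N.~Alon, A.~Andoni, T.~Kaufman, K.~Matulef, R.~Rubinfeld, and N.~Xie.
Testing $k$-wise and almost $k$-wise independence. In \emph{STOC}, 2007.

\bibitem[BB20]{BB20}
M.~Brennan and G.~Bresler.
Reducibility and statistical-computational gaps from secret leakage.
In \emph{COLT}, 2020.

\bibitem[BBH18]{BBH18}
M.~Brennan, G.~Bresler, and W.~Huleihel.
Reducibility and computational lower bounds for problems with planted sparse
structure. In \emph{COLT}, 2018.

\bibitem[BLM13]{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
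Oxford University Press, 2013.

\bibitem[BR13]{BR13}
Q.~Berthet and P.~Rigollet.
Complexity theoretic lower bounds for sparse principal component detection.
In \emph{COLT}, 2013. Definitions follow arXiv:1304.0828.

\bibitem[CGH+85]{CGH85}
B.~Chor, O.~Goldreich, J.~H{\aa}stad, J.~Friedman, S.~Rudich, and R.~Smolensky.
The bit extraction problem or $t$-resilient functions. In \emph{FOCS}, 1985.

\bibitem[DF80]{DF80}
P.~Diaconis and D.~Freedman.
Finite exchangeable sequences. \emph{Annals of Probability}, 8(4):745--764, 1980.

\bibitem[GHPS26]{GHPS26}
S.~Garg, J.~Hastings, C.~Pabbaraju, and V.~Sharan.
A unified approach to memory-sample tradeoffs for detecting planted structures.
arXiv:2603.00770, 2026.

\bibitem[GW02]{GW02}
O.~Goldreich and A.~Wigderson.
Derandomization that is rarely wrong from short advice that is typically good.
In \emph{RANDOM}, 2002.

\bibitem[HS24]{HS24}
S.~Hirahara and N.~Shimizu.
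Planted clique conjectures are equivalent. ECCC TR24-058, 2024.

\bibitem[Mar21]{Mar21}
J.~Mardia.
Logspace reducibility from secret leakage planted clique.
arXiv:2107.11886, 2021.

\bibitem[MW15]{MW15}
Z.~Ma and Y.~Wu.
Computational barriers in minimax submatrix detection.
\emph{Annals of Statistics}, 43(3):1089--1116, 2015.

\end{thebibliography}
\end{document}
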